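# CONVERGENCE OF THE ITERATES OF A DERIVATIVE-FREE CUBIC REGULARIZATION METHOD: THE ŁOJASIEWICZ THRESHOLD 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iterates of the cubically regularized Gauss–Newton method, with interpolated or exact Jacobians, converge on real analytic systems of equations. Suppose that the iterates are bounded and the regularization weight is bounded away from zero. We prove that the residual vectors converge, and that the iterates converge if the merit function has a Łojasiewicz exponent below 3/4 at a cluster point. The number 3/4 is sharp, even with exact Jacobians. For every constant weight, we construct a polynomial system in three unknowns, with exponent 3/4, on which the method accepts every step and accumulates at every point of a circle, from an open set of starting points. The sampling set also matters. If the Jacobian has constant rank near a cluster point, the symmetric set of $2n+1$ points gives convergence for every exponent, whereas the forward set of $n+1$ points can still produce a circle.

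**Keywords.** Adaptive cubic regularization; Convergence of iterates; Derivative-free method; Gauss–Newton model; Łojasiewicz inequality.

## 1. INTRODUCTION

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F=(f_1,\dots,f_n)^\top:\mathbb R^n\to\mathbb R^n$ is real analytic, and its merit function $\Phi=\frac12\|F\|^2$. Huang [1] proposed a method for (1.1) that interpolates each $f_i$, as in [2], and adds the adaptive cubic term of [3] to the resulting Gauss–Newton model. The global result of [1] is that $\nabla\Phi(x_k)\to0$. Its local analysis presupposes that the iterates approach a nonsingular root. We study the question between these two: does $\{x_k\}$ converge at all?

For analytic functions one expects the answer to be yes, because of the gradient inequality of Łojasiewicz [4]. Absil, Mahony and Andrews [5] used it to prove convergence for methods whose decrease is at least a multiple of $\|\nabla\Phi(x_k)\|\|x_{k+1}-x_k\|$. Khanh, Mordukhovich and Tran [6] treated finite-difference gradient methods. Zhou, Wang and Liang [7] treated the cubic Newton method; see also [8, 9]. In [5, 6, 7], the exponent in the inequality affects only the rate of convergence.

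These results do not cover the method of [1]. The inexact version of [7] requires the Hessian error, applied to the step $s_k$, to be $O(\|s_k\|^2)$. The Gauss–Newton matrix omits $\sum_i f_i\nabla^2f_i$, which need not be small. Moreover, this matrix is singular at every stationary point that is not a root. The results of Bellavia and Morini [10] on regularized least-squares methods assume a local error bound, and those of Ahookhosh et al. [11] on Levenberg–Marquardt methods concern a neighborhood of a root. Mascarenhas [12] gave divergent examples for the unregularized Gauss–Newton method with line search, but in them the gradient does not tend to zero.

We show that, for the cubic Gauss–Newton method, convergence itself depends on the exponent. Assume that the iterates are bounded and the weight has a positive lower bound.

- The iterates converge if $\Phi$ has an exponent below $3/4$ at one cluster point (Theorem 3.5).
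- At exponent $3/4$, they can wind forever around a circle of stationary points. This happens for a polynomial system with coercive $\Phi$, a constant weight, exact Jacobians and an open set of starting points. It also happens with quadratic interpolation on the symmetric $2n+1$ points or on $(n+1)(n+2)/2$ well poised points, if the initial radius is small (Theorem 4.4).
- If $\nabla F$ has constant rank near a cluster point, those two sampling sets give convergence for every exponent. Forward differences do not, even when all cluster points minimize $\Phi$ (Theorems 3.5 and 5.2).

In the first counterexample, one variable settles into an oscillation of period three, and the cubic term converts this oscillation into a steady drift of another variable. The conversion of an asymmetric oscillation into a drift is known in physics as a ratchet [13]. We are not aware of an earlier threshold or counterexample of this kind for the method.

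Section 2 states the algorithm, and Section 3 proves the convergence results. Section 4 shows that $3/4$ is sharp. Section 5 compares the sampling sets.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla F$ is the Jacobian, $e_i$ is the $i$th coordinate vector, and $F_k=F(x_k)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration, and $a\asymp b$ if also $b\lesssim a$.

## 2. PRELIMINARIES

Given a point $x$ and a radius $\Delta\in(0,1]$, a *sampling rule* returns an approximation $J$ to $\nabla F(x)$. Typically $J$ is the Jacobian at $x$ of a polynomial map that interpolates $F$ at points within distance $\Delta$ of $x$.

**Definition 2.1.** The rule has *order* $j\in\{1,2\}$ if, for every bounded set $X$, there is a constant $\kappa_J$ such that

$$\|J-\nabla F(x)\|\le\kappa_J\Delta^j\qquad\text{for all }x\in X,\ \Delta\in(0,1].$$

The forward set $\{x,\,x+\Delta e_i\}$ of $n+1$ points has order one. The symmetric set $\{x,\,x\pm\Delta e_i\}$ of $2n+1$ points has order two, since the gradient at $x$ of any quadratic interpolant consists of central differences. Quadratic interpolation on $\Lambda$-poised sets of $(n+1)(n+2)/2$ points has order two [14, Chapter 3], and so does the exact rule $J=\nabla F(x)$.

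The model at $x_k$ is

$$\phi_k(s)=\tfrac12\|F_k+J_ks\|^2+\tfrac13\sigma_k\|s\|^3,\qquad g_k=\nabla\phi_k(0)=J_k^\top F_k. \tag{2.1}$$

**Algorithm A.**

**Step 0.** Fix $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $\bar\Delta\in(0,1]$, $\kappa_\Delta>0$, $\kappa_s,\gamma_3\in(0,1)$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1<\gamma_2$. Put $\Delta_0=\bar\Delta$ and $k=0$.

**Step 1.** Obtain $J_k$ from the sampling rule at $(x_k,\Delta_k)$.

**Step 2.** Find $s_k$ such that

$$g_k^\top s_k+\|J_ks_k\|^2+\sigma_k\|s_k\|^3=0, \tag{2.2}$$

$$\|\nabla\phi_k(s_k)\|\le\kappa_s\min\{1,\|s_k\|\}\|g_k\|. \tag{2.3}$$

**Step 3.** If the test

$$\Delta_k\le\kappa_\Delta\min\{\|s_k\|,\|g_k\|\} \tag{2.4}$$

fails, replace $\Delta_k$ by $\gamma_3\Delta_k$ and return to Step 1.

**Step 4.** Put $\delta_k=\phi_k(0)-\phi_k(s_k)$ and $\rho_k=[\Phi(x_k)-\Phi(x_k+s_k)]/\delta_k$. If $\rho_k\ge\eta_1$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$. Choose

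$$\sigma_{k+1}\in\begin{cases}[\sigma_{\min},\sigma_k],&\rho_k>\eta_2\quad\text{(very successful)},\\ [\sigma_k,\gamma_1\sigma_k],&\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k],&\rho_k<\eta_1.\end{cases}$$

Put $\Delta_{k+1}=\Delta_k$, increase $k$ by one and return to Step 1.

Conditions (2.2) and (2.3) are (4.4) and Assumption 3.9 of [1]. The exact minimizer of $\phi_k$ satisfies both. Compared with [1], we have added the customary lower bound $\sigma_{\min}$, and omitted the Cauchy condition and the criticality step. The latter only reduces the radius, and Sections 3 and 4 remain valid if it is included.

If $\nabla\Phi(x_k)\ne0$, then $\|g_k\|$, and by (2.3) also $\|s_k\|$, stays away from zero as the radius shrinks. Hence the loop in Steps 1–3 ends unless $x_k$ is stationary.

We use the following classical result.

**Lemma 2.2** ([4]). *If $\Phi$ is real analytic near $\bar x$, there are $c>0$ and $\theta\in(0,1)$ such that*

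$$\|\nabla\Phi(x)\|\ge c\,|\Phi(x)-\Phi(\bar x)|^\theta\quad\text{for all $x$ near $\bar x$.} \tag{2.5}$$

We say that $\Phi$ *has exponent $\theta$ at $\bar x$* if (2.5) holds.

## 3. MODEL PROPERTIES AND CONVERGENCE OF THE ITERATES

The following assumption is in force throughout this section.

**Assumption 3.1.** The map $F$ is real analytic, the sampling rule has order one or two, and Algorithm A generates an infinite bounded sequence $\{x_k\}$.

The sequence is bounded, for example, when the level set $\{\Phi\le\Phi(x_0)\}$ is bounded. Put $w_k=F_k+J_ks_k$.

**Lemma 3.2.** *For all $k$,*

$$\delta_k=\tfrac12\|J_ks_k\|^2+\tfrac23\sigma_k\|s_k\|^3\lesssim1,\qquad \|s_k\|\lesssim\min\{\delta_k^{1/3},\sigma_k^{-1/2}\}, \tag{3.1}$$

$$\|F(x_k+s_k)-w_k\|\lesssim\|s_k\|^2, \tag{3.2}$$

$$\|\nabla\Phi(x_k)\|\lesssim\|g_k\|\lesssim\|J_ks_k\|+\sigma_k\|s_k\|^2. \tag{3.3}$$

*Moreover, every iteration satisfies at least one of*

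$$\text{(a)}\ \ \|g_k\|\|s_k\|\lesssim\delta_k,\qquad\qquad\text{(b)}\ \ \|g_k\|^2\lesssim\delta_k. \tag{3.4}$$

*Proof.* The sequences $F_k$, $J_k$ and $g_k$ are bounded. Equation (2.2) gives the formula for $\delta_k$ and the bound $\sigma_k\|s_k\|^2\le\|g_k\|$. Since $\delta_k\le\phi_k(0)$ and $\sigma_k\ge\sigma_{\min}$, we obtain (3.1).

By (2.4), $\|J_k-\nabla F(x_k)\|\lesssim\min\{\|s_k\|,\|g_k\|\}$. This gives the first inequality of (3.3) and, with Taylor's formula, (3.2). Since $\nabla\phi_k(s)=g_k+J_k^\top J_ks+\sigma_k\|s\|s$, condition (2.3) yields

$$(1-\kappa_s)\|g_k\|\le\|J_k\|\|J_ks_k\|+\sigma_k\|s_k\|^2,$$

which completes (3.3). Finally, (a) holds if $\sigma_k\|s_k\|^2\ge\|J_ks_k\|$, and (b) holds otherwise. □

Let $\mathscr S$ be the set of iterations whose step is accepted. If $\mathscr S$ is finite, then $x_k$ is eventually constant. When proving convergence, we may therefore suppose that $\mathscr S$ is infinite. Put

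$$E_k=\Phi(x_k)-\lim_j\Phi(x_j)>0,\qquad d_k=E_k-E_{k+1}.$$

Then $\delta_k\le d_k/\eta_1$ for $k\in\mathscr S$. The cluster set $\Omega$ of $\{x_k\}$ is compact, and $\Phi$ is constant on it. Covering $\Omega$ by finitely many neighborhoods from Lemma 2.2, we find $\theta_0\in(0,1)$ such that

$$E_k^{\theta_0}\lesssim\|\nabla\Phi(x_k)\|\lesssim\|g_k\|\quad\text{for all large }k. \tag{3.5}$$

By concavity,

$$d_kE_k^{-\alpha}\le\frac{E_k^{1-\alpha}-E_{k+1}^{1-\alpha}}{1-\alpha}\quad\text{for }\alpha\in(0,1). \tag{3.6}$$

The next lemma is the standard length argument; compare [5].

**Lemma 3.3.** *Let $U$ be a neighborhood of $\bar x\in\Omega$, and let $\alpha\in(0,1)$. Suppose that $\|s_k\|\le Cd_kE_k^{-\alpha}$ for all large $k\in\mathscr S$ with $x_k\in U$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\bar x$.*

*Proof.* Let $U$ contain the ball of radius $2\varepsilon$ about $\bar x$. Choose a large $K$ with $\|x_K-\bar x\|<\varepsilon$ and $CE_K^{1-\alpha}<(1-\alpha)\varepsilon$. By (3.6) and induction, all later iterates lie in $U$, and the path through them has length less than $\varepsilon$. Hence the sequence converges, necessarily to its cluster point $\bar x$. □

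**Theorem 3.4.** *Under Assumption 3.1, $\sum_k\|F_{k+1}-F_k\|<\infty$. If a cluster point $\bar x$ is isolated in $F^{-1}(F(\bar x))$, then $x_k\to\bar x$. Whenever $\{x_k\}$ converges, its limit is stationary for $\Phi$.*

*Proof.* For $k\in\mathscr S$, (3.1) and (3.2) give

$$\|F_{k+1}-F_k\|\lesssim\|J_ks_k\|+\|s_k\|^2\lesssim\min\{\|s_k\|,\delta_k^{1/2}\}.$$

In both cases of (3.4), this is $\lesssim\delta_k/\|g_k\|$, which is summable over $\mathscr S$ by (3.5) and (3.6). In particular, $F$ is constant on $\Omega$. Since $\|x_{k+1}-x_k\|\lesssim d_k^{1/3}\to0$, the set $\Omega$ is connected. This proves the second claim.

Suppose that $x_k\to\bar x$ and $\nabla\Phi(\bar x)\ne0$. For large $k$ we have $\|g_k\|\gtrsim1$, so $\delta_k\gtrsim\|s_k\|$ by (3.4). By (3.2), $\Phi(x_k+s_k)-\phi_k(s_k)\lesssim\|s_k\|^2$. Therefore

$$1-\rho_k\lesssim\|s_k\|\lesssim\sigma_k^{-1/2}.$$

Iterations with a large weight are thus very successful. It follows that $\sigma_k$ is bounded and $\mathscr S$ is infinite. But then (3.3) gives $\|s_k\|\gtrsim1$, contradicting convergence. □

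**Theorem 3.5.** *Let Assumption 3.1 hold, and let $\bar x$ be a cluster point that satisfies one of the following:*

1. *$\Phi$ has an exponent $\theta<3/4$ at $\bar x$;*
2. *the sampling rule has order two, and $\nabla F$ has constant rank near $\bar x$;*
3. *$F(\bar x)=0$.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\bar x$.*

*Proof.* We verify the hypothesis of Lemma 3.3. Let $k\in\mathscr S$ be large, with $x_k$ near $\bar x$. In case (a) of (3.4) we already have $\|s_k\|\lesssim d_kE_k^{-\theta_0}$, so assume case (b).

(1) By (3.1), (3.3) and (2.5),

$$\|s_k\|\lesssim\delta_k\cdot\delta_k^{-2/3}\lesssim\delta_k\|g_k\|^{-4/3}\lesssim d_kE_k^{-4\theta/3},$$

and $4\theta/3<1$.

(2) Let $P$ be the orthogonal projector onto $\ker\nabla F(x_k)$. By constant rank, the nonzero singular values of $\nabla F$ stay away from zero near $\bar x$. Thus

$$\|(I-P)s_k\|\lesssim\|\nabla F(x_k)s_k\|\lesssim\|J_ks_k\|+\|s_k\|^2\lesssim\delta_k^{1/2}.$$

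On the other hand,

$$\sigma_k\|s_k\|Ps_k=P\nabla\phi_k(s_k)-P(J_k-\nabla F(x_k))^\top w_k.$$

The right side is $O(\|s_k\|\|g_k\|)$, by (2.3) and because $\Delta_k^2\le\kappa_\Delta^2\|s_k\|\|g_k\|$. Hence $\|Ps_k\|\lesssim\|g_k\|\lesssim\delta_k^{1/2}$, and

$$\|s_k\|\lesssim\delta_k^{1/2}\lesssim\delta_k/\|g_k\|\lesssim d_kE_k^{-\theta_0}.$$

(3) Here $E_k=\frac12\|F_k\|^2$. As in [7], we estimate the gradient at the new point. From (3.2) and $\|\nabla F(x_{k+1})-J_k\|\lesssim\|s_k\|$,

$$\|\nabla\Phi(x_{k+1})\|\lesssim\|J_k^\top w_k\|+\|s_k\|^2+\|s_k\|\|F_{k+1}\|.$$

By (2.3), $\|J_k^\top w_k\|\le\sigma_k\|s_k\|^2+\|s_k\|\|g_k\|$, and $\|g_k\|\lesssim\|F_{k+1}\|+\|s_k\|$. So (3.5) gives

$$E_{k+1}^{\theta_0}\lesssim\sigma_k\|s_k\|^2+E_{k+1}.$$

For large $k$ the last term is absorbed on the left, and therefore $E_{k+1}^{\theta_0}\|s_k\|\lesssim d_k$. If $E_{k+1}\ge E_k/2$, then $\|s_k\|\lesssim d_kE_k^{-\theta_0}$. Otherwise $d_k\ge E_k/2$, and $\|s_k\|\lesssim d_k^{1/3}\lesssim d_kE_k^{-2/3}$. □

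## 4. NONCONVERGENCE AT EXPONENT 3/4

Both of our examples have the form $F=\lambda G$ with $\lambda>0$. Dividing the model by $\lambda^2$ turns Algorithm A for $F$ into the same algorithm for $G$, with weight $\tilde\sigma=\sigma_k/\lambda^2$ and radius test

$$\Delta\le\kappa_\Delta\min\{\|s\|,\lambda^2\|g\|\}. \tag{4.1}$$

Conditions (2.2) and (2.3) and the ratio $\rho$ are unchanged. From now on, $J$, $g$ and $\delta$ refer to $G$, and $\Psi=\frac12\|G\|^2$. A subscript $+$ denotes a value at $x+s$.

We begin with the map that governs the oscillation. Let $b=8/5$ and

$$T(\xi)=\begin{cases}\xi+b\sqrt{1-\xi^2},&|\xi|<1,\\ \xi-b\sqrt{\xi^2-1},&\xi>1.\end{cases}$$

Put $I_1=(0.50,\,0.52)$, $I_2=(1.885,\,1.887)$ and $I_3=(-0.675,\,-0.670)$, with indices taken modulo 3.

**Lemma 4.1.** *The map $T$ sends the closure of $I_j$ into $I_{j+1}$. The sign $\epsilon_j$ of $T(\xi)-\xi$ on $I_j$ is given by $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,-1,1)$.*

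*Proof.* The map increases on $(-1,(1+b^2)^{-1/2})$, whose right endpoint exceeds $0.529$, and decreases on $(1,\infty)$. It therefore suffices to evaluate $T$ at the endpoints. To four decimals, the values are as follows.

| $\xi$ | 0.50 | 0.52 | 1.885 | 1.887 | −0.675 | −0.670 |
|---|---|---|---|---|---|---|
| $T(\xi)$ | 1.8856 | 1.8867 | −0.6716 | −0.6734 | 0.5055 | 0.5178 |

This proves both claims. □

For $x\in\mathbb R^3$, write $\zeta=x_1+\mathrm ix_2$ and $z=x_3$. Given $\beta\in(0,1)$, define the polynomials

$$H=(|\zeta|^2-1)\,\zeta\,(1+\mathrm iz),\qquad V=b^2\Big(\frac{z^3}{3\beta^2}-|H|^4z\Big),\qquad W=V-\tfrac12|H|^2,$$

and the system

$$G=(\operatorname{Re}H,\ \operatorname{Im}H,\ 1+W)^\top. \tag{4.2}$$

Let $\Gamma$ be the circle $\{|\zeta|=1,\ z=0\}$. Near $\Gamma$ we have $H=re^{\mathrm i\psi}$, where

$$r=(|\zeta|^2-1)|\zeta|\sqrt{1+z^2},\qquad \psi=\omega+\arctan z,\qquad\omega=\arg\zeta.$$

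The functions $(r,\omega,z)$ are local analytic coordinates, and

$$\Psi=\tfrac12+V+\tfrac12W^2,\qquad \nabla G^\top\nabla G=\nabla r\nabla r^\top+r^2\nabla\psi\nabla\psi^\top+\nabla W\nabla W^\top. \tag{4.3}$$

**Lemma 4.2.** *The function $\Psi$ is coercive. Every point of $\Gamma$ is stationary, and $\Psi$ has exponent $3/4$ there.*

*Proof.* On a level set of $\Psi$, both $H$ and $V$ are bounded. The bound on $H$ bounds $\zeta$, and the bound on $V$ then bounds $z$.

In the coordinates $(r,\omega,z)$,

$$\partial_r\Psi=\tfrac12r^3-rV-4b^2r^3z(1+W),\qquad \partial_z\Psi=b^2(1+W)(z^2/\beta^2-r^4). \tag{4.4}$$

Hence $\|\nabla\Psi\|\asymp|r|^3+z^2$ near $\Gamma$. Since $|\Psi-\frac12|\lesssim r^4+|z|^3$, the exponent $3/4$ is valid. □

Introduce the scaled height $\xi=z/(\beta r^2)$ and the open sets

$$D_j=\{x:\ 0<r<\bar r,\ \xi\in I_j\},\qquad D=D_1\cup D_2\cup D_3.$$

In the next lemma, constants in $O(\cdot)$ may depend on $\beta$, the algorithm and the sampling rule, but not on $\bar r$. Constants in $O_*(\cdot)$ are absolute. We choose $\bar r$ after $\beta$, so every term $O(r)$ may be assumed to be at most $\beta^3$ in size.

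**Lemma 4.3.** *Let $\beta$ be below a suitable absolute constant, let $\tilde\sigma=\beta^{-2}$, and let the sampling rule have order two. If $\bar\Delta$ and $\bar r$ are small enough, then any iteration started at $x\in D_j$ has $\rho>1$ and $x+s\in D_{j+1}$. Moreover,*

$$r_+=r-\tfrac12r^3+O(r^4),\qquad \omega_+-\omega=-\beta^2r^2\big(\epsilon_j+O_*(\beta)\big). \tag{4.5}$$

*Proof.* Let $\nu=(\cos\omega,\sin\omega,0)^\top$ and $\tau=(-\sin\omega,\cos\omega,0)^\top$. On $D$ we have $z=O(r^2)$ and $|\zeta|=1+O(r)$, so

$$\nabla r=(2+O(r))\nu+O(r^3)e_3,\qquad\nabla\psi=\tau+e_3+O(r),\qquad\nabla W=-r\nabla r+O(r^4).$$

By (4.4), $\|\nabla\Psi\|\asymp r^3$. In particular, the loop in Steps 1–3 ends. Its final radius satisfies $\Delta\lesssim r^3+\Delta^2$ by (4.1). For small $\bar\Delta$, this gives $\Delta=O(r^3)$ and $J=\nabla G+O(r^6)$. Using (4.4) again,

$$g=\tfrac12r^3\nabla r+b^2r^4(\xi^2-1)e_3+O(r^5).$$

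We first bound the step. Put $p=\nabla r^\top s$. By (4.3), $|p|\le\|Js\|+O(r^6\|s\|)$, so (2.2) gives

$$\|Js\|^2+\tilde\sigma\|s\|^3\lesssim r^3\|Js\|+r^4\|s\|.$$

Young's inequality yields $\|Js\|=O(r^3)$ and $\|s\|=O(r^2)$. It follows that $p=O(r^3)$, $\nu^\top s=O(r^3)$ and $\nabla W^\top s=O(r^4)$.

The right side of (2.3) is now $O(r^5)$. By (4.3),

$$(p+\tfrac12r^3)\nabla r+r^2(\nabla\psi^\top s)\nabla\psi+b^2r^4(\xi^2-1)e_3+\tilde\sigma\|s\|s=O(r^5). \tag{4.6}$$

All terms after the first are $O(r^4)$. Thus $p=-\frac12r^3+O(r^4)$. Since $r_+=r+p+O(\|s\|^2)$, the first formula of (4.5) follows.

Next write $(\tau^\top s,\ e_3^\top s)=\beta r^2y$, with $y=(y_1,y_2)$. Then $\|s\|=\beta r^2\|y\|+O(r^3)$. Project (4.6) onto $\tau$ and $e_3$, and divide by $r^4$. This gives

$$\|y\|\,y+\beta(y_1+y_2)(1,1)+b^2(\xi^2-1)(0,1)=O(r). \tag{4.7}$$

On the three intervals, $\frac12<|\xi^2-1|<3$. Hence, for small $\beta$, the norm $\|y\|$ lies between two positive absolute constants. The map $y\mapsto\|y\|y$ has a smooth inverse away from the origin, so

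$$y=(0,\ T(\xi)-\xi)+O_*(\beta).$$

Substituting this into the first component of (4.7), we obtain

$$y_1=-\beta\,\frac{y_1+y_2}{\|y\|}+O(r)=-\beta\big(\epsilon_j+O_*(\beta)\big).$$

Since $\omega_+-\omega=\tau^\top s+O(r^3)$, this proves the second formula of (4.5). Also,

$$\xi_+=(\xi+y_2)\,r^2/r_+^2=T(\xi)+O_*(\beta).$$

By Lemma 4.1, $\xi_+\in I_{j+1}$ for small $\beta$. As $0<r_+<r$, we have $x+s\in D_{j+1}$.

It remains to compute $\rho$. On $D$ we have $V=b^2\beta r^6(\xi^3/3-\xi)$, so (4.3) gives $\Psi=\frac12+\frac18r^4+O_*(\beta r^6)$. Therefore

$$\Psi-\Psi_+=r^6\big(\tfrac14+O_*(\beta)\big).$$

By (2.2) and (4.3),

$$\delta=\tfrac12p^2+\tfrac12r^2(\nabla\psi^\top s)^2+\tfrac23\tilde\sigma\|s\|^3+O(r^8)=r^6\big(\tfrac18+O_*(\beta)\big).$$

Thus $\rho=2+O_*(\beta)>1$. □

**Theorem 4.4.** *There is an absolute constant $\beta>0$ with the following property. Let $F=\beta\sqrt{\sigma_0}\,G$, with $G$ given by (4.2). Run Algorithm A with exact Jacobians, or with any sampling rule of order two and a sufficiently small $\bar\Delta$. Suppose that the weight is left unchanged after very successful iterations, as is forced when $\sigma_0=\sigma_{\min}$.*

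*Then, for every $x_0$ in a nonempty open set, all iterations are very successful and the cluster set of $\{x_k\}$ is the whole circle $\Gamma$. The merit function is coercive and has exponent $3/4$ at every cluster point.*

*Proof.* Here $\lambda=\beta\sqrt{\sigma_0}$, so $\tilde\sigma=\beta^{-2}$. With exact Jacobians the radius does not affect the model, and no restriction on $\bar\Delta$ is needed.

Let $x_0\in D$. By Lemma 4.3 and induction, every iteration is very successful, the weight is constant, and the iterates visit $D_1,D_2,D_3$ cyclically. By (4.5), $r_{k+1}^{-2}=r_k^{-2}+1+O(r_k)$. Hence $r_k^2\asymp1/k$, and the distance from $x_k$ to $\Gamma$ tends to zero.

Follow the angle continuously along the steps. Since $\epsilon_1+\epsilon_2+\epsilon_3=1$, three consecutive applications of (4.5) give

$$\omega_{k+3}-\omega_k=-\beta^2r_k^2\big(1+O_*(\beta)\big)\le-\tfrac12\beta^2r_k^2.$$

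Thus $\omega_k\to-\infty$, while $\omega_{k+1}-\omega_k\to0$. Every point of $\Gamma$ is therefore a cluster point. The last claim is Lemma 4.2. □

## 5. COMPARISON OF THE SAMPLING SETS

In Section 4, the rank of the Jacobian drops on $\Gamma$, as Theorem 3.5 requires for a rule of order two. We now show that forward differences can cause nonconvergence without any drop in rank.

Take the orthonormal basis

$$\nu_0=(1,1,0)^\top/\sqrt2,\qquad\nu_1=(1,-1,0)^\top/\sqrt2,\qquad\nu_2=e_3,$$

and write $x=u\nu_0+z_1\nu_1+z_2\nu_2$. In this section, let

$$K=2+z_1z_2,\qquad h=uK,\qquad v=z_1^2+z_2^2-1,\qquad G=(h,\ 1-\tfrac12h^2,\ v)^\top. \tag{5.1}$$

Then $\Psi=\frac12+\frac18h^4+\frac12v^2$. Its global minimizers form the circle $\Gamma'=\{u=v=0\}$. The level sets slightly above $\frac12$ are compact and shrink to $\Gamma'$. Near $\Gamma'$, the gradients of $h$ and $v$ are independent. Hence $\nabla G$ has constant rank two there, and $\|\nabla\Psi\|\asymp|h|^3+|v|$. In particular, $\Psi$ has exponent $3/4$ on $\Gamma'$.

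Define

$$D'=\{x:\ 0<h<\bar h,\ |v|<h^{7/2}\},\qquad t=z_2\nu_1-z_1\nu_2.$$

On $D'$ we have $\|t\|=1+O(h^3)$, and $1<K<2.6$ if $\bar h$ is small.

**Lemma 5.1.** *Let $\tilde\sigma$ range over a bounded subset of $[1,\infty)$, and let $\bar h$ be small. Let $x\in D'$, and let $J$ be the forward-difference Jacobian with $0<\Delta\le h^3/10$. Then every $s$ satisfying (2.2) and (2.3) has $\rho>1$ and $x+s\in D'$. Moreover,*

$$\|g\|\asymp h-h_+\asymp h^3,\qquad h^3\lesssim\|s\|\lesssim h^2,\qquad \tilde\sigma\|s\|\,t^\top s=\frac{\Delta h}{\sqrt8}+O(h^5). \tag{5.2}$$

*Proof.* Let $a$ and $c$ be the forward-difference gradients of $h$ and $v$. Then

$$a=K\nu_0+u(z_2\nu_1+z_1\nu_2)+O(h^3),\qquad c=2(z_1\nu_1+z_2\nu_2)+O(h^3).$$

The rows of $J$ are exactly $a^\top$, $-(ha+\frac12\Delta\,a\circ a)^\top$ and $c^\top$, where $\circ$ is the componentwise product. We have $\nu_0\circ\nu_0=\nu_0/\sqrt2$, $\nu_0\circ\nu_1=\nu_1/\sqrt2$ and $\nu_0\circ\nu_2=0$. Consequently,

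$$a\circ a=\frac K{\sqrt2}(K\nu_0+2uz_2\nu_1)+O(h^2)=\frac{Ka+ht}{\sqrt2}+O(h^2).$$

Thus the second row is $-(\ell a+f)^\top$, where $\ell=h+\Delta K/\sqrt8$ and $f=\Delta h\,t/\sqrt8+O(h^5)$. It follows that

$$g=Ah^3a+vc-\frac{\Delta h}{\sqrt8}\,t+O(h^5),\qquad A=\frac12-\frac{(1-h^2/2)K\Delta}{\sqrt8\,h^3}\in\Big[\frac25,\frac12\Big].$$

In particular, $\|g\|\asymp h^3$.

Put $p=a^\top s$ and $q=c^\top s$. By (2.2),

$$p^2+q^2+\|s\|^3\lesssim h^3(|p|+|q|)+h^4\|s\|.$$

Hence $p,q=O(h^3)$ and $\|s\|=O(h^2)$. Then $J^\top Js=pa+qc+O(h^5)$, and (2.3) becomes

$$(Ah^3+p)\,a+(v+q)\,c+\tilde\sigma\|s\|s=\frac{\Delta h}{\sqrt8}\,t+O(h^5). \tag{5.3}$$

The vectors $a$ and $c$ are uniformly independent, so $p=-Ah^3+O(h^4)$ and $q=-v+O(h^4)$. This gives $\|s\|\gtrsim h^3$ and

$$h_+=h-Ah^3+O(h^4),\qquad v_+=O(h^4).$$

Therefore $x+s\in D'$. Since $t^\top a=O(h)$ and $t^\top c=O(h^3)$, the inner product of (5.3) with $t$ gives the last formula of (5.2).

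The bounds on $p$ and $q$ show that the component of $s$ orthogonal to $t$ is $O(h^3)$. Thus $\|s\|=|t^\top s|+O(h^3)$, and

$$\tilde\sigma\|s\|^2=\Delta h/\sqrt8+O(h^5)\le h^4/25.$$

As $\tilde\sigma\ge1$, we get $\tilde\sigma\|s\|^3\le h^6/125$. Finally,

$$\Psi-\Psi_+=\tfrac12Ah^6+O(h^7),\qquad\delta\le\big(\tfrac12A^2+\tfrac1{125}\big)h^6+O(h^7).$$

Since $\frac12A(1-A)\ge\frac3{25}$, we have $\rho>1$. □

**Theorem 5.2.** *Fix any constants in Algorithm A. Let $F=\lambda G$, with $G$ given by (5.1) and $\lambda>0$ sufficiently small. For all $x_0$ in a nonempty open set, and for every admissible choice of steps and weights, the following hold.*

1. *With the forward set of $n+1$ points, all iterations are very successful and the cluster set of $\{x_k\}$ is the whole circle $\Gamma'$.*
2. *With any rule of order two, including the symmetric set of $2n+1$ points, the run stops at or converges to a single stationary point.*

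*Proof.* Take $x_0\in D'$, with $\bar h$ small and chosen after $\lambda$. The level set of $x_0$ is compact and lies in the region of constant rank. So (2) follows from Theorems 3.4 and 3.5.

For (1), note that $\|\nabla\Psi\|\le2h^3$ on $D'$. Hence $\|g\|\le2h^3+C\Delta$ for all $\Delta\le1$, with $C$ absolute. Choose $\lambda$ so that

$$\lambda^2\le\sigma_{\min},\qquad C\kappa_\Delta\lambda^2\le\tfrac12,\qquad4\kappa_\Delta\lambda^2\le\tfrac1{10}.$$

Then every radius that passes (4.1) satisfies $\Delta\le h^3/10$. The set $D'$ contains no stationary point, so the loop in Steps 1–3 ends. By Lemma 5.1 and induction, all iterates lie in $D'$, all iterations are very successful, and $1\le\tilde\sigma\le\sigma_0/\lambda^2$. The first estimate of (5.2) gives $h_k^2\asymp1/k$, so the iterates approach $\Gamma'$.

By (5.2), there is $c_0>0$ such that every trial radius $\Delta\le c_0h^3$ passes (4.1). The radius is reduced only after a failed test, and $h_k$ decreases. Therefore

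$$\Delta_k\ge\min\{\bar\Delta,\gamma_3c_0h_k^3\},$$

and $\Delta_k\asymp h_k^3$ for large $k$. The last two estimates of (5.2) now show that $t_k^\top s_k$ is positive and of order $h_k^2$.

The clockwise polar angle of $(z_1,z_2)$ thus increases by $t_k^\top s_k+O(h_k^4)\asymp1/k$ at step $k$. These increments tend to zero and have an infinite sum. Hence every point of $\Gamma'$ is a cluster point. □

**Remark 5.3.** The points of $\Gamma$ in Section 4 are not local minimizers, because of the term $z^3$. We do not know whether a rule of order two can fail to give convergence when a cluster point is a local minimizer. By Theorems 3.4 and 3.5, such a point would need a nonzero residual, a Jacobian of nonconstant rank nearby, and no exponent below $3/4$. It would also have to be nonisolated in its fiber of $F$.

## REFERENCES

[1] X. Huang, A derivative-free cubic regularization method for nonlinear systems of equations, J. Nonlinear Funct. Anal. 2021 (2021), Article ID 28.

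[2] H. Zhang, A.R. Conn, K. Scheinberg, A derivative-free algorithm for least-squares minimization, SIAM J. Optim. 20 (2010), 3555-3576.

[3] C. Cartis, N.I.M. Gould, Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results, Math. Program. 127 (2011), 245-295.

[4] S. Łojasiewicz, Ensembles semi-analytiques, IHES, Bures-sur-Yvette, 1965.

[5] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531-547.

[6] P.D. Khanh, B.S. Mordukhovich, D.B. Tran, General derivative-free optimization methods under global and local Lipschitz continuity of gradients, arXiv:2311.16850, 2023.

[7] Y. Zhou, Z. Wang, Y. Liang, Convergence of cubic regularization for nonconvex optimization under KŁ property, arXiv:1808.07382, 2018.

[8] Y. Qian, S. Pan, A superlinear convergence framework for Kurdyka-Łojasiewicz optimization, arXiv:2210.12449, 2022.

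[9] Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096, 2023.

[10] S. Bellavia, B. Morini, Strong local convergence properties of adaptive regularized methods for nonlinear least squares, IMA J. Numer. Anal. 35 (2015), 947-968.

[11] M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming, P.T. Vuong, Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity, Adv. Comput. Math. 45 (2019), 2771-2806.

[12] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, Math. Program. 147 (2014), 253-276.

[13] P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. 361 (2002), 57-265.

[14] A.R. Conn, K. Scheinberg, L.N. Vicente, Introduction to Derivative-Free Optimization, SIAM, Philadelphia, 2009.
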